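# Robust Average-Reward Markov Decision Processes without a Simulator: Minimax Regret against Nature

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts for $T$ steps in a robust average-reward Markov decision process with $S$ states, $A$ actions and unknown dynamics. At every step, nature selects the transition law from the uncertainty set. Regret is measured against the optimal robust average reward. We determine the minimax regret, up to logarithmic factors, in two settings.

For total-variation balls of local radius at most $\sigma>0$, with nominal and robust bias spans at most $H_0$ and $H_\sigma$, it is
$$S\sqrt{AT\,\min\{H_\sigma,\;H_0+\sigma H_0H_\sigma\}}$$
once $T$ exceeds an explicit polynomial. For arbitrary $(s,a)$-rectangular sets with robust span at most $H$, it is
$$\min\big\{T,\;(SAH^2)^{1/3}T^{2/3},\;S\sqrt{AHT}\big\}$$
for every $T$. Hence any positive radius multiplies the learning time by $S$ at high accuracy, while the quadratic span term of the generative model disappears. The $T^{2/3}$ rate is attained by a form of Q-learning. The $\sqrt T$ rate is attained by an auction among candidate bias functions, which takes exponential time.

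## 1 Introduction

A robust Markov decision process (MDP) protects against misspecified dynamics by letting an adversary, called nature, choose each transition law from an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). For continuing tasks, the benchmark is the largest average reward $\rho^{\star,\sigma}$ that can be guaranteed against nature.

Yang, Chen and Chi (2026) recently determined the cost of learning such a guarantee from a simulator of the nominal kernel. They consider total-variation (TV) balls of local radius at most $\sigma$. For $\varepsilon\lesssim\sigma H_0$, finding an $\varepsilon$-optimal robust policy takes
$$\widetilde\Theta\Big(SA\,\frac{\min\{H_0,H_\sigma\}+\sigma H_\sigma^2}{\varepsilon^2}\Big)\tag{1}$$
samples. Robustness changes the dependence on the spans, but the dependence on $S$ and $A$ stays as in a standard MDP. They leave regret without a simulator as an open direction.

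We study the online problem in which the agent lives in the perturbed environment. It sees one trajectory, generated by kernels that nature chooses and may change at any time. In an unperturbed MDP, the minimax regret is $\widetilde\Theta(\sqrt{SAH_0T})$ for large $T$ (Jaksch et al., 2010; Zhang and Ji, 2019). This leads to the question:

> *How much reward must an agent lose, relative to the optimal robust average reward, while it learns against nature?*

### 1.1 Our contributions

The answer is governed by the quantity
$$\mathcal V:=\min\{H_\sigma,\;H_0+\sigma H_0H_\sigma\}.\tag{2}$$

**Minimax regret for TV balls.** On the model class of Yang et al., the minimax regret for large $T$ is $\widetilde\Theta(S\sqrt{A\mathcal VT})$. This differs from (1) in two ways. The learning time is quadratic in $S$ for every $\sigma>0$. It is also at most linear in $H_\sigma$, so the term $\sigma H_\sigma^2$ is not a cost of earning the robust reward online.

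**All horizons for general sets.** For arbitrary rectangular sets, our bounds match for every $T$, with no burn-in term. A $T^{2/3}$ regime lies between the linear and square-root regimes. It is unavoidable and already occurs for TV balls.

**A lower bound with a weak adversary.** Nature only needs to play a predetermined sequence of fewer than $S$ kernels. The learner may know the rewards, the radii, the switching times and $\rho^{\star,\sigma}$.

| Setting | Samples or steps for accuracy $\varepsilon$ | Reference |
|---|---|---|
| Standard, online | $SAH_0\,\varepsilon^{-2}$ | Zhang and Ji (2019) |
| TV balls, simulator | $SA(\min\{H_0,H_\sigma\}+\sigma H_\sigma^2)\,\varepsilon^{-2}$ | Yang et al. (2026) |
| TV balls, online | $S^2A\,\mathcal V\,\varepsilon^{-2}$ | **Theorems 1, 2** |
| Rectangular sets, online | $SAH\min\{S,H/\varepsilon\}\,\varepsilon^{-2}$ | **Theorems 1–3** |

*Table 1. Minimax rates without logarithmic factors. Online accuracy means regret at most $\varepsilon T$. The first three rows assume small $\varepsilon$.*

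### 1.2 Related work

**Average-reward MDPs.** Boone and Zhang (2024) attain the standard minimax regret efficiently. Zamir, Zurek and Chen (2026) give variance-dependent bounds and study burn-in costs. Wei et al. (2020) obtain regret $\widetilde O(H_0(SA)^{1/3}T^{2/3})$ with optimistic Q-learning, the ancestor of our Algorithm 3.

**Learning against nature.** Lim, Xu and Mannor (2016) study regret in realized reward when the uncertainty sets are known. Wang and Si (2026) connect online learning with optimality for prescribed non-rectangular sets. Wei, Hong and Lu (2017) treat average-reward games in which the opponent's actions are observed.

The closest works are episodic. Tian et al. (2021) obtain regret of order $K^{2/3}$ over $K$ episodes when the opponent's actions are hidden. Appel and Kosoy (2025) obtain square-root regret for unknown robust MDPs, using an inefficient estimator in which hypotheses place bets. To our knowledge, no earlier work identifies the minimax dependence on the number of states or on the span.

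**Robust policy learning.** Another line of work samples the nominal kernel and scores the learned policies by their worst-case value. This is done with a simulator (Shi et al., 2023; Lu, Chen and Si, 2026) or online (arXiv:2612.48973). Our criterion is the reward actually collected. We do not claim to identify a robust policy, since nature need never reveal its worst case.

**Techniques.** Sorting candidate fixed points by their coordinate of largest discrepancy comes from Chen, Li and Yannakakis (2024). We combine it with auction prices (Bertsekas, 1988) and with experts that may abstain (Freund et al., 1997). Bounding variance through a nominal anchor is an idea of Yang et al. The lower bound uses the two-state gadget of Jaksch et al., the change of measure of Auer et al. (2002), and path copying (Driscoll et al., 1989).

### 1.3 Paper organization and notation

Section 2 states the problem, Section 3 the lower bound, and Section 4 the algorithms. Proofs are in the appendices.

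We write $\mathbf e_s$ for the point mass at $s$, $Qf$ for the mean of $f$ under $Q$, and $\|f\|_{\rm span}=\max f-\min f$. The letters $c,C$ denote positive universal constants.

## 2 Problem formulation

### 2.1 Online robust average-reward MDPs

An instance has a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and unknown compact convex sets $\mathcal P_{s,a}$ of distributions on $\mathcal S$. At time $t$, the learner sees $s_t$, chooses $a_t$ and earns $r_t=r(s_t,a_t)$. Nature then chooses $Q_t\in\mathcal P_{s_t,a_t}$, possibly using the whole history, and $s_{t+1}\sim Q_t$. The learner does not observe $Q_t$.

We assume that the robust Bellman equation
$$\rho^{\star,\sigma}+h^\star(s)=\max_a\Big\{r(s,a)+\min_{Q\in\mathcal P_{s,a}}Qh^\star\Big\}\tag{3}$$
has a solution. We normalize $\min h^\star=0$ and let $\pi^\star$ be a greedy policy.

Telescoping (3) shows that $\pi^\star$ earns at least $T\rho^{\star,\sigma}-\|h^\star\|_{\rm span}$ in expectation against any nature. It also shows that nature can hold any learner to $T\rho^{\star,\sigma}+\|h^\star\|_{\rm span}$. The gain of any solution is therefore the optimal robust average reward. Define
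$$\mathrm{Reg}_T=T\rho^{\star,\sigma}-\sum_{t=1}^Tr_t .$$

### 2.2 Model classes and key parameters

The class $\mathfrak G(H)$ contains all instances for which (3) has a solution of span at most $H$. For this class we set $H_\sigma=\mathcal V=H$.

The class $\mathfrak M=\mathfrak M(H_0,H_\sigma,\sigma)$ is that of Yang et al. Its members satisfy three conditions.

- Each $\mathcal P_{s,a}$ is the TV ball of radius $\sigma_{s,a}\le\sigma$ around a nominal row $P^0_{s,a}$.
- Every stationary policy and admissible kernel induce exactly one recurrent class.
- The nominal and robust Bellman equations have solutions of span at most $H_0$ and $H_\sigma$, respectively.

All span bounds are at least 1. By Proposition 2 of Yang et al., the nominal optimal gain $\rho^\star$ satisfies
$$\rho^\star\le\rho^{\star,\sigma}+\sigma H_0.\tag{4}$$

The minimax regret $\mathsf R_T$ of a class is the infimum over learners of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over instances, initial states and strategies of nature. Learners know $T$ and the class parameters.

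## 3 Minimax regret lower bound

**Theorem 1.** *There are universal constants $S_0,c>0$ such that the following holds for $S\ge S_0$ and $A\ge3$.*

*(a) For $H\ge8$ and every $T\ge1$,*
$$\mathsf R_T(\mathfrak G(H))\ge\frac{c}{\log^3S}\min\big\{T,\;(SAH^2)^{1/3}T^{2/3},\;S\sqrt{AHT}\big\}.$$

*(b) Let $\bar H=\min\{H_0,H_\sigma\}\ge8$, $0<\sigma\le1/2$ and $G=\min\{1,\sigma\bar H\}$. If $T\ge SA\bar H/G^2$, then*
$$\mathsf R_T(\mathfrak M)\ge\frac{c}{\log^3S}\min\big\{(GSA\bar H)^{1/3}T^{2/3},\;S\sqrt{A\bar HT}\big\}.$$

*(c) If moreover $T\ge S^4A(H_\sigma/G)^3$, then*
$$\mathsf R_T(\mathfrak M)\ge\frac{c}{\log^3S}\,S\sqrt{A\mathcal VT}.$$

The proof is in Appendix A.

**Where the factor $S$ comes from.** In a standard MDP, finding one slightly better arm among $SA$ candidates takes about $SAH/\varepsilon^2$ steps. The search is done only once.

Nature can force the search to be repeated. We plant $J$ arms whose worst-case values form a staircase with steps of order $\varepsilon$. In each phase, nature makes every lower arm imitate the step just below the best reachable arm. Only that arm stands out, so the phase reveals nothing about the others. Nature then moves the agent to an equally valuable region from which that arm is unreachable, and lowers the imitated level.

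The construction has room for about $S/\log S$ such regions. A TV ball accommodates a staircase of height $G$, so repeated searches begin when $\varepsilon\lesssim\sigma\bar H$.

## 4 Upper bounds through a reduction to a known target

Fix $\delta\in(0,1)$ and put
$$\iota=\log(4SAH_\sigma T^2/\delta),\qquad R=2H_\sigma,\qquad\kappa=36.$$

### 4.1 The reduction

A *subroutine* is a learner that receives a target $\rho\in[0,1]$. It has *deficit bound* $B\in\mathbb N$ if, for every initial state, every nature and every $\rho\le\rho^{\star,\sigma}$, with probability at least $1-\delta/T$,
$$\sum_{t\le n}(\rho-r_t)\le B+n(\rho^{\star,\sigma}-\rho)\qquad\text{for all }n\le T.\tag{5}$$

Missing a target shows that it was too high. Meeting it shows nothing, because nature may have been generous. The following search uses the surplus from such periods to pay for later failures.

**Algorithm 1 (target search).** Start with $U=\tau=1$ and repeat until time $T$.

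1. Run a fresh subroutine with target $\rho=U-\tau$ for $B/\tau$ steps. If $\rho<0$, act arbitrarily instead.
2. Abort the run as soon as its deficit $\sum(\rho-r_t)$ exceeds $2B$.
3. After an abort, set $U\leftarrow U-\tau$ and double $\tau$. After a completed run, halve $\tau$.

**Proposition 1.** *With probability at least $1-\delta$, Algorithm 1 has regret at most $CB\log(2T)$.*

Both subroutines below have parameters $\xi\in(0,1]$ and $0<\lambda\le1/(2\kappa R)$. Each maintains a vector $v_t\in[0,R]^{\mathcal S}$ and uses the temporal difference
$$Z_t=r_t-\rho+\xi+v_t(s_{t+1})-v_t(s_t),\qquad |Z_t|\le2R.$$

### 4.2 The auction subroutine

Let $K=\lceil RT\rceil$ and $\xi=R/K$. A *hypothesis* is a pair $\theta=(\pi,h)$, where $\pi$ is a deterministic policy and $h\in\{0,\xi,\dots,R\}^{\mathcal S}$. Given prices $x\in(\xi\mathbb Z)^{\mathcal S}$, define the cells
$$\mathcal C(s)=\{\theta:\ h(s)-x(s)=\max(h-x)\},\qquad \mathcal C(s,a)=\{\theta\in\mathcal C(s):\ \pi(s)=a\}.$$
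The *share* of a set of hypotheses is its fraction of the total weight.

**Algorithm 2 (auction).** Start with unit weights, $x=0$ and $y_1=0\in\mathbb R^{\mathcal S}$. At time $t$:

1. **Adjust prices.** While $\mathcal C(s_t)$ has share below $1/(4S)$, multiply its weights by $1+1/K$ and then decrease $x(s_t)$ by $\xi$. Afterwards set $v_t=\min\{x-\min x,\,R\}$ coordinatewise.
2. **Act.** Choose $a_t$ to maximize the share $\mu_t$ of $\mathcal C(s_t,a_t)$. Thus $\mu_t\ge1/(4SA)$.
3. **Bet.** Put $m_t=1+\kappa\lambda(v_t+y_t)(s_t)$ and $b_t=\lambda m_t/(4SA\mu_t)$. Observe $s_{t+1}$ and divide the weights in $\mathcal C(s_t,a_t)$ by $1-b_tZ_t$.
4. **Track the anchor.** Obtain $y_{t+1}$ from $y_t$ by subtracting $Z_t/\kappa$ at coordinate $s_t$ and projecting onto $[0,R]$.

The loop in step 1 ends because $\mathcal C(s_t)$ eventually contains every hypothesis.

**Theorem 2.** *Run Algorithm 1 with the auction subroutine and $\lambda=\min\{1/(2\kappa R),\,S\sqrt{A\iota/(\mathcal VT)}\}$. On either class, with probability at least $1-\delta$,*
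$$\mathrm{Reg}_T\le C\iota^2\big(S\sqrt{A\mathcal VT}+S^2AH_\sigma\big).$$

When $\mathcal V=H_\sigma$, the second term can be dropped, since $\min\{T,S^2AH_\sigma\}\le S\sqrt{AH_\sigma T}$. It is also dominated under the condition of Theorem 1(c).

**Analysis overview.** Estimating transition rows is of little use when nature can change them. Instead, all hypotheses bet on the same observable $Z_t$.

If the true hypothesis lies in $\mathcal C(s_t,a_t)$, a translate of its bias touches $v_t$ from below at $s_t$. Then $Z_t$ has nonnegative mean, whatever nature does. The true weight therefore cannot become small, while a persistent deficit shrinks the total weight.

The prices keep a share of order $1/(SA)$ at stake, and there are $e^{\widetilde O(S)}$ hypotheses. These two factors give $S^2A$. The multiplier $m_t$ cancels most of the second-order cost of betting and leaves $\mathcal V$ in place of $H_\sigma^2$.

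### 4.3 The Q-learning subroutine

**Algorithm 3.** Let $\alpha=\lambda\xi/(2\iota)$ and start with $q\equiv R$. At time $t$, set $v_t(s)=\max\{0,\max_aq(s,a)\}$ and play $a_t\in\arg\max_aq(s_t,a)$. Then update
$$q(s_t,a_t)\leftarrow\min\{R,\;q(s_t,a_t)+\alpha(Z_t+\lambda Z_t^2)\}.$$

**Theorem 3.** *Run Algorithm 1 with this subroutine, $\xi=\min\{1,(SAH^2\iota/T)^{1/3}\}$ and $\lambda=\xi/(2\kappa R)$. On $\mathfrak G(H)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\iota^2(SAH^2)^{1/3}T^{2/3}.$$

Appendix B gives the proofs and the values of $B$. Taking $\delta=1/(2T)$ and combining with Theorem 1 yields both rates in the abstract. In particular, this model-free method is minimax-optimal on $\mathfrak G(H)$, up to logarithms, whenever $T\le S^4A/H$.

## 5 Discussion

The cost of robustness depends on where the data come from. With a nominal simulator, it appears in the spans. Against nature, it appears in the number of states.

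Three questions remain open.

- Algorithm 2 stores exponentially many weights. We do not know whether its rate can be attained in polynomial time.
- Both algorithms use the span bounds as inputs.
- For TV balls and horizons below the threshold of Theorem 1(c), our bounds do not determine the dependence on $\sigma$ and the spans.

## References

- A. Appel and V. Kosoy (2025). Regret bounds for robust online decision making. *COLT*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- D. Bertsekas (1988). The auction algorithm. *Ann. Oper. Res.*
- V. Boone and Z. Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
- X. Chen, Y. Li and M. Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.
- J. Driscoll, N. Sarnak, D. Sleator and R. Tarjan (1989). Making data structures persistent. *JCSS*.
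- Y. Freund, R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.*
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- S. H. Lim, H. Xu and S. Mannor (2016). Reinforcement learning in robust Markov decision processes. *Math. Oper. Res.*
- C. Lu, Z. Chen and N. Si (2026). Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727.
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- *Sublinear regret for online distributionally robust average-reward MDPs.* arXiv:2612.48973.
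- Y. Tian, Y. Wang, T. Yu and S. Sra (2021). Online learning in unknown Markov games. *ICML*.
- S. Wang and N. Si (2026). Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945.
- C.-Y. Wei, Y.-T. Hong and C.-J. Lu (2017). Online reinforcement learning in stochastic games. *NeurIPS*.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*.
- Y. Yang, Y. Chen and Y. Chi (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- G. Zamir, M. Zurek and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Z. Zhang and X. Ji (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

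## Appendix A. Proofs for the lower bound

### A.1 Instance template

**Parameters.** The template takes $H\ge8$ and $\Lambda>0$. Let $L=2^d$ be the largest power of two with $8L\le S$, and set
$$M=\frac{LAH}{(200d)^2},\qquad \varepsilon=\frac14\min\Big\{1,\Big(\frac{\Lambda M}{T}\Big)^{1/3},\Big(\frac{LM}{dT}\Big)^{1/2}\Big\},\qquad J=\Big\lceil\frac{T\varepsilon^2}{M}\Big\rceil,\qquad\varepsilon'=\frac{\varepsilon}{32d}.$$
Choose $S_0$ so that $L\ge10^8d^3$. Then $M\ge2048\,dH$.

Every application has $\Lambda\ge1$ or $T\ge M/\Lambda^2$, and hence $\varepsilon\le\Lambda/4$. From $J\le1+T\varepsilon^2/M$ we get
$$J\le L/(2d),\qquad J\varepsilon\le\Lambda.\tag{6}$$

**Secrets and ranks.** There are $L$ ordinary *leaves* and one dummy leaf. An *arm* is a pair consisting of a leaf and an action. Draw arms $\phi_k=(\ell_k,a_k)$, $k=1,\dots,J$, uniformly at random, with distinct ordinary leaves and $a_k\le A-1$.

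Arm $\phi_k$ has rank $k$, and all other arms have rank 0. The rank of a leaf is the largest rank of its arms.

**Trees.** Let $\mathcal T_J$ be a complete binary tree of height $d$ on the ordinary leaves. To form $\mathcal T_{k-1}$ from $\mathcal T_k$, copy the $d$ internal nodes on the path to $\ell_k$. Each copy keeps its child off the path and points to the next copy. The last copy points to the dummy leaf in place of $\ell_k$.

The copies receive labels fixed in advance. Thus $\mathcal T_k$ is determined by $\phi_{k+1},\dots,\phi_J$.

Internal nodes, called *nodes* below, are states. Action 1 moves to the left child and every other action to the right child, with no uncertainty. The rank $\operatorname{rk}(s)$ of a node is the largest rank of a leaf below it. The root $o_k$ of $\mathcal T_k$ has rank $k$.

By (6), each construction below uses at most $8L$ states. Spare states are unreachable nodes of height one that point to the dummy leaf.

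**Phases and rewards.** Split time into phases $k=J,J-1,\dots,1$, in that order, each of length at most $\lceil T/J\rceil\le2M/\varepsilon^2$. Nature plays a fixed kernel $Q^k$ in phase $k$.

In phase $k$, the nodes of $\mathcal T_k$ and the leaves of rank at most $k$ are called *current*. Children of current nodes are current.

Nodes have reward $1/2$ and leaves have reward $1/4$. Write
$$\mathcal D_kf(s,a)=r(s,a)-\tfrac12+Q^k_{s,a}f-f(s).$$

### A.2 A generic testing reduction

**Lemma 1.** *Suppose that every instance has robust gain $1/2$, and that the rewards and initial state do not depend on the secrets. Suppose also that the following hold for each $k$, on the states reachable by the end of phase $k$.*

*(i) $Q^k$ agrees with a kernel $\bar Q^k$ determined by $\phi_{k+1},\dots,\phi_J$, except at $\phi_k$. The exceptional row is determined by $\phi_k$, and $\mathrm{KL}(\bar Q^k_{\phi_k}\Vert Q^k_{\phi_k})\le3\varepsilon^2/H$.*

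*(ii) Some $F_k$ of span at most $2H$ satisfies $\mathcal D_kF_k(s,a)\le-\varepsilon'+\frac\varepsilon2\mathbf 1\{(s,a)=\phi_k\}$.*

*If $T\varepsilon\ge512\,dH$, then every learner has expected regret at least $T\varepsilon/(128d)$ for some value of the secrets.*

*Proof.* Consider phase $k$, of length $m$, and condition on $\phi_{k+1},\dots,\phi_J$. Then $\phi_k$ is uniform on a set of $N\ge LA/3$ arms.

Let $\mathbb E_0$ refer to the process that uses $\bar Q^k$ in this phase. By (i), its law through the end of the phase does not depend on $\phi_1,\dots,\phi_k$. Let $N_\phi$ count the pulls of arm $\phi$ during the phase. The chain rule and Pinsker's inequality give
$$\mathbb E[N_\phi\mid\phi_k=\phi]\le\mathbb E_0N_\phi+m\sqrt{\frac{3\varepsilon^2}{2H}\,\mathbb E_0N_\phi}.$$
Average over $\phi$, using $\sum_\phi N_\phi\le m\le2M/\varepsilon^2$ and Jensen's inequality:
$$\mathbb E N_{\phi_k}\le\frac mN+m\sqrt{\frac{9M}{LAH}}\le\frac m{32d}.$$

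Summing (ii) along the trajectory shows that the phase has expected regret at least
$$\varepsilon'm-\frac\varepsilon2\,\mathbb EN_{\phi_k}-2H\ge\frac{m\varepsilon}{64d}-2H.$$
The total is at least $T\varepsilon/(64d)-2JH$. Finally, $2JH\le2H+2HT\varepsilon^2/M\le T\varepsilon/(128d)$. ∎

### A.3 Proof of Theorem 1(a)

**Construction.** Take $\Lambda=H/2$ and start at $o_J$. Add states $g_1,\dots,g_J$ with reward 1. State $g_i$ moves to $o_i$ with probability $1/H$ and otherwise stays.

In phase $k$, an arm of rank $i$ moves to $g_k$ with probability $p$ and otherwise to $o_k$, where
$$p=\frac{1/2-\varepsilon}{H}\quad(i<k),\qquad p=\frac1{2H}\quad(i=k),\qquad p=1\quad(i>k).$$
The uncertainty set of an arm is the convex hull of its $J$ rows. All other sets are singletons.

**Class membership.** Set $h=\frac\varepsilon2\operatorname{rk}$ on nodes and leaves, and $h(g_i)=h(o_i)+H/2$. Equation (3) with gain $1/2$ holds at nodes and at each $g_i$.

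For an arm of rank $i$, the phase-$k$ row gives
$$r-\tfrac12+Qh=-\tfrac14+\tfrac{k\varepsilon}2+\tfrac{pH}2.$$
This equals $(k-1)\varepsilon/2$ if $k>i$, and $i\varepsilon/2$ if $k=i$. If $k<i$, it is at least $H/4\ge J\varepsilon/2$. The minimum over $k$ is therefore $i\varepsilon/2$, including when $i=0$. So (3) holds at leaves too, and $\|h\|_{\rm span}\le H$.

**Verification of the testing conditions.** Let $\bar Q^k$ treat $\phi_1,\dots,\phi_k$ as arms of rank 0. By the end of phase $k$, only nodes of $\mathcal T_J,\dots,\mathcal T_k$ can have been visited. Bounding KL by $\chi^2$ then gives (i).

For (ii), let $F_k=f+\varepsilon'\psi$, with $f$ and $\psi$ as follows.

| State | $f$ | $\psi$ |
|---|---|---|
| current node or leaf | $0$ | height |
| other node or leaf | $H$ | height |
| $g_k$ | $H/2$ | $d+H$ |
| $g_i$, $i\ne k$ | $3H/2$ | $d+H$ |

- Away from leaves, $\mathcal D_kf\le0$ and $Q^k\psi-\psi=-1$.
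- At a current leaf, $\mathcal D_kf=-\frac\varepsilon2\mathbf 1\{(s,a)\ne\phi_k\}$ and $Q^k\psi-\psi\le d+\frac12$.
- At any other leaf, $\mathcal D_kf\le-H/2$ and $Q^k\psi-\psi\le d+H$.

Each case gives (ii), and $\|F_k\|_{\rm span}\le2H$.

**Conclusion.** If $T\varepsilon\ge512\,dH$, Lemma 1 gives regret at least $T\varepsilon/(128d)$.

Otherwise, use a chain whose zero-reward states move with probability $1/H$ to an absorbing state of reward 1. It lies in $\mathfrak G(H)$ and has regret $H(1-(1-1/H)^T)\ge\min\{T,H\}/2\ge cT\varepsilon/d$.

Substituting $\varepsilon$ and $M\asymp SAH/d^2$ proves (a). ∎

### A.4 Proof of Theorem 1(b)

**Construction.** Given $H\ge8$, put
$$\nu=\min\{\sigma,1/H\},\qquad\Lambda=\nu H,\qquad\zeta=\frac{\varepsilon}{6\nu},\qquad p_i=\frac{1/2+i\varepsilon}{H}.$$
Assume $T\ge SAH/\Lambda^2$. By (6), $J\zeta\le H/6$ and $p_J-p_0\le\nu$. Add the following states, at which all actions are identical.

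- The *hub* is the initial state. It has reward $1/2$, nominal row $\mathbf e_{\rm hub}$ and radius $\nu$.
- *Gate* $i$, for $1\le i\le J$, has reward $1/2-i\zeta/H$. It moves to $o_i$ with probability $1/H$ and otherwise stays.
- For each leaf $\ell$, a state $g_\ell$ has reward 1. It moves to $\ell$ with probability $1/H$ and otherwise stays.

Gates and the states $g_\ell$ have radius zero. Define
$$W_\ell(i)=p_i\mathbf e_{g_\ell}+3\nu\,\mathbf e_{\rm hub}+(1-p_i-3\nu)\mathbf e_\ell.$$
An arm of rank $i$ at $\ell$ has radius $\nu$ and nominal row $W_\ell(i)+\nu(\mathbf e_{g_\ell}-\mathbf e_{\rm hub})$.

For $i\le j\le J$, the row $W_\ell(j)$ exceeds this nominal row only at the hub, by exactly $\nu$. It therefore lies in the ball.

In phase $k$, nature plays $W_\ell(\max\{i,k-1\})$ on each arm of rank $i$. At the hub, it moves mass $\nu$ to gate $k$.

We use four functions.

| State | $h$ | $h^0$ | $f$ | $\psi$ |
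|---|---|---|---|---|
| hub | $0$ | $0$ | $0$ | $0$ |
| node or leaf $s$ | $\zeta\operatorname{rk}(s)$ | $\frac32\zeta\operatorname{rk}(s)+\frac H4$ | $(k-1)\zeta$ if current, else $J\zeta$ | $\frac1\nu+{}$height |
| $g_\ell$ | $h(\ell)+\frac H2$ | $h^0(\ell)+\frac H2$ | $f(\ell)+\frac H2$ | $\frac1\nu+H$ |
| gate $i$ | $0$ | $\frac12i\zeta+\frac H4$ | $-\zeta$ if $i=k$, else $J\zeta$ | $\frac1\nu+d+H$ |

**Class membership.** The hub minimizes $h$, and $g_\ell$ maximizes $h$ on the support of each nominal row at $\ell$. Hence $W_\ell(i)$ is a worst-case row for an arm of rank $i$, and
$$r-\tfrac12+W_\ell(i)h-h(\ell)=-\tfrac14+\tfrac{p_iH}{2}-3\nu h(\ell)=\tfrac\varepsilon2\big(i-\operatorname{rk}(\ell)\big).\tag{7}$$
The maximum over the arms at $\ell$ is zero. Direct substitution at the other states shows that $h$ solves (3) with gain $1/2$.

For the nominal row and $h^0$, the corresponding expression is $-\frac14+(p_i+\nu)H/2-2\nu h^0(\ell)$. This again equals the right side of (7). The other states are immediate, so $h^0$ solves the nominal equation with gain $1/2$. Both spans are at most $H$.

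Every admissible row at a leaf puts mass at least $\nu$ on the hub. Nodes, gates and the states $g_\ell$ lead to leaves. Thus every recurrent class contains the hub, and the instance belongs to $\mathfrak M(H,H,\sigma)$.

**Verification of the testing conditions.** Define $\bar Q^k$ as in A.3. Condition (i) holds because
$$\chi^2\big(W_\ell(k-1)\,\Vert\,W_\ell(k)\big)=\frac{\varepsilon^2}{H^2}\Big(\frac1{p_k}+\frac1{1-p_k-3\nu}\Big)\le\frac{3\varepsilon^2}H.$$

For (ii), again take $F_k=f+\varepsilon'\psi$.

- At a leaf, the calculation in (7) gives $\mathcal D_kf\le\frac\varepsilon2\mathbf 1\{(s,a)=\phi_k\}$. Also $Q^k\psi-\psi\le p_JH-3\le-1$.
- At nodes, gates and the states $g_\ell$, we have $\mathcal D_kf\le0$ and $Q^k\psi-\psi=-1$.
- At the hub, $\mathcal D_kf=-\nu\zeta=-\varepsilon/6$ and $Q^k\psi-\psi\le2+d/8$.

Each case gives (ii). Since $\varepsilon/\nu\le H$, the span of $F_k$ is at most $2H$.

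**Conclusion.** The assumption on $T$ gives $T\varepsilon\ge M/4\ge512\,dH$. By Lemma 1, the regret is at least
$$\frac c{\log^3S}\min\big\{(\Lambda SAH)^{1/3}T^{2/3},\;S\sqrt{AHT}\big\}.\tag{8}$$
Taking $H=\bar H$ proves (b). ∎

### A.5 Proof of Theorem 1(c)

The second term in (8) is the smaller one when $T\ge S^4AH/\Lambda^2$. Under the condition of (c), part (b) therefore gives the bound with $\bar H$ in place of $\mathcal V$. This suffices if $H_\sigma<2H_0$.

Suppose that $H_\sigma\ge2H_0$. Then $\mathcal V\le H_0+GH_\sigma$, so it remains to prove the bound with $GH_\sigma$ in place of $\mathcal V$.

**Construction.** Use A.4 with $H=H_\sigma/G$. Since $\sigma H\ge1$, we have $\nu=1/H$ and $\Lambda=1$. Make three changes.

- Multiply all rewards by $G/2$.
- Add a state $\top$ with reward $G$ and radius zero. It moves to the hub with probability $\sigma/2$ and otherwise stays.
- At every other state, replace action $A$ by an *escape* action. It has reward 0, radius $\sigma/2$ and nominal row $\frac\sigma2\mathbf e_\top+(1-\frac\sigma2)\mathbf e_{\rm hub}$.

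**Class membership.** The function $(G/\sigma)\mathbf 1_{\{\top\}}$ solves the nominal equation with gain $G/2$. Indeed, the escape action attains $G/2$, and all other rewards outside $\top$ are at most $G/2$. The span is $G/\sigma\le H_0$.

The function $\frac G2h$, extended by the value $3G/(2\sigma)$ at $\top$, solves the robust equation with gain $G/4$. The escape action has worst-case row $\mathbf e_{\rm hub}$, so it does not affect the maximum. The span is at most $\max\{H_\sigma/2,\,3H_0/2\}\le H_\sigma$.

Every recurrent class still contains the hub. So the instance lies in $\mathfrak M$.

**Conclusion.** Nature answers the escape action with $\mathbf e_{\rm hub}$, so $\top$ is never visited. Measure rewards in the unscaled units.

Since $T\ge S^4AH^3$, we have $\varepsilon\le1/(4H)$ and $\zeta\le1/24$. The escape action then satisfies $\mathcal D_kF_k\le-\frac12+\zeta\le-\varepsilon'$. Lemma 1 applies as before.

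Multiplying (8) by $G/2$ gives regret at least $cS\sqrt{AGH_\sigma T}/\log^3S$. ∎

## Appendix B. Proofs for the upper bounds

Let $\mathbb E_t$ condition on everything up to and including $a_t$ and $Q_t$. Sums run over $t\le n$.

We repeatedly use one fact. Suppose that $\mathbb E_tX_t\le0$ and $|\eta X_t|\le1/2$ for a fixed $\eta>0$. With probability at least $1-e^{-\iota}$, for all $n$,
$$\prod(1+\eta X_t)\le e^\iota,\qquad\text{and hence}\qquad\sum X_t\le\frac\iota\eta+\eta\sum X_t^2.\tag{9}$$
The first bound is Ville's inequality. The second follows from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

Each subroutine analysis applies (9) at most $T+2$ times. Its failure probability is therefore at most $\delta/T$.

### B.1 Proof of Proposition 1

There are at most $T$ runs. With probability at least $1-\delta$, (5) holds in every run whose target lies in $[0,\rho^{\star,\sigma}]$. We work on this event. A run with a nonpositive target never aborts, so $\tau\le1$ throughout.

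We claim that $U\ge\rho^{\star,\sigma}$ always. Suppose this holds at the start of a run and $U-\tau\le\rho^{\star,\sigma}$. Then the deficit stays at most $B+n\tau\le2B$. Thus an abort implies $U-\tau>\rho^{\star,\sigma}$, which proves the claim.

Every run consequently has regret at most $B+(2B+1)\le4B$. A completed run has regret at most
$$3B-B(U-\rho^{\star,\sigma})/\tau.$$

The quantity $\log_2(1/\tau)$ performs a $\pm1$ walk from zero and never exceeds $1+\log_2T$. Pair each abort at scale $\tau$ with the latest earlier completed run at scale $2\tau$. This pairing is injective, and it leaves $O(\log(2T))$ runs unpaired.

Since $U$ never increases, a pair has regret at most $7B-B(U-\rho^{\star,\sigma})/(2\tau)$, where $U$ is the value just before the abort. This is positive only if $U-\rho^{\star,\sigma}<14\tau$. Each abort lowers $U$ by $\tau$, so this happens at most 14 times per scale. Summing over scales proves the proposition. ∎

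### B.2 An anchored deficit bound

Let $\Gamma_n=\sum_{t=2}^n|v_t(s_t)-v_{t-1}(s_t)|$. We will show that both subroutines satisfy, for all $n\le T$ and all $y\in[0,R]^{\mathcal S}$,
$$2\Gamma_n-\sum\big(1+\kappa\lambda(v_t+y)(s_t)\big)Z_t\le B_0+9\lambda\sum Z_t^2.\tag{10}$$

**Lemma 2.** *Let $0\le\rho\le\rho^{\star,\sigma}$. Outside an event of probability $2e^{-\iota}$, (10) implies (5) with*
$$B=\big\lceil B_0+C\big(\iota/\lambda+\lambda\mathcal VT+\xi T\big)\big\rceil.$$

*Proof.* **Step 1: the anchor.** We choose $H_a\in[1,R]$, $\bar h\in[0,H_a]^{\mathcal S}$ and $\beta\in[0,2]$ such that $H_a+R\beta\le4\mathcal V$ and
$$r(s,a)+Q\bar h-\bar h(s)\le\rho^{\star,\sigma}+\beta\qquad\text{for all }s,a\text{ and }Q\in\mathcal P_{s,a}.\tag{11}$$

If $\mathcal V=H_\sigma$, take $\bar h=0$ and $H_a=\beta=1$.

Otherwise $H_0<H_\sigma$ and $\sigma H_0<1$. Take $\bar h$ to be the nominal bias, with $H_a=H_0$ and $\beta=2\sigma H_0$. Then (11) follows from the nominal Bellman equation, the bound $|(Q-P^0_{s,a})\bar h|\le\sigma H_0$, and (4).

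Put $y=H_a-\bar h$, $I_t=\bar h(s_{t+1})-\bar h(s_t)$ and $\bar Z_t=r_t-\rho+\xi+I_t$.

**Step 2: the anchor's increments.** By (11), $\mathbb E_tI_t\le3$. Let $X_t=y(s_t)(I_t-3)$. Telescoping $y(s_{t+1})^2-y(s_t)^2=I_t^2-2y(s_t)I_t$ gives
$$\sum I_t^2\le H_a^2+6H_an+2\sum X_t.$$
By (9) with $\eta=1/(8H_a^2)$,
$$\sum X_t\le8H_a^2\iota+\tfrac14\sum I_t^2+\tfrac94n.$$
Combining the two bounds and using $|\bar Z_t-I_t|\le2$, we obtain
$$\sum\bar Z_t^2\le C(H_an+H_a^2\iota).\tag{12}$$

**Step 3: cancellation.** Let $u_t=v_t+y\in[0,2R]^{\mathcal S}$, so that $u_t(s_{t+1})-u_t(s_t)=Z_t-\bar Z_t$. Telescoping the squares gives
$$2\sum u_t(s_t)(Z_t-\bar Z_t)+\sum(Z_t-\bar Z_t)^2\le4R^2+4R\Gamma_n.$$
Multiply by $\kappa\lambda/2=18\lambda$ and add to (10). Using $2\kappa\lambda R\le1$ and $Z_t^2\le2(Z_t-\bar Z_t)^2+2\bar Z_t^2$, we get
$$\Gamma_n-\sum Z_t\le B_0+R+18\lambda\sum\bar Z_t^2+\kappa\lambda\sum u_t(s_t)\bar Z_t.\tag{13}$$

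**Step 4: conclusion.** By (11),
$$\mathbb E_t\bar Z_t\le\beta':=\beta+\xi+\rho^{\star,\sigma}-\rho\in[0,4].$$
Apply (9) to $\kappa\lambda u_t(s_t)(\bar Z_t-\beta')$ with $\eta=\lambda$. This gives
$$\kappa\lambda\sum u_t(s_t)\bar Z_t\le2\kappa\lambda R\beta'n+\frac\iota\lambda+\lambda\sum(\bar Z_t-\beta')^2.$$
The first term on the right is at most $n(C\lambda\mathcal V+\xi+\rho^{\star,\sigma}-\rho)$.

Finally, the definition of $Z_t$ gives
$$\sum(\rho-r_t)\le\Gamma_n-\sum Z_t+R+\xi n.$$
Substitute (13) and (12), and use $R\le1/\lambda$ and $\lambda H_a^2\le1/\lambda$. ∎

### B.3 Proof of Theorem 2

Fix $\rho\le\rho^{\star,\sigma}$. Round $h^\star$ down to the grid to obtain $h$, and let $\theta^\star=(\pi^\star,h)$. There are $(A(K+1))^S\le e^{S\iota}$ hypotheses. Note that $1\le m_t\le2$, $b_t\le2\lambda$ and $|b_tZ_t|\le1/2$.

**Step 1: the true hypothesis makes favorable bets.** Suppose that $\theta^\star\in\mathcal C(s_t,a_t)$, and write $s=s_t$. Then
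$$x(i)-x(s)\ge h(i)-h(s)\qquad\text{for every }i.$$
Taking $i$ to minimize $x$ shows that $x(s)-\min x\le h(s)\le R$. So $v_t(s)=x(s)-\min x\le h(s)$.

If coordinate $i$ of $v_t$ is not clipped, then $v_t(i)-v_t(s)=x(i)-x(s)$. If it is clipped, then $v_t(i)-v_t(s)\ge R-h(s)$. In both cases,
$$v_t(i)-v_t(s)\ge h(i)-h(s)\ge h^\star(i)-h^\star(s)-\xi.$$
Since $a_t=\pi^\star(s)$, equation (3) gives $\mathbb E_tZ_t\ge0$.

Apply the first bound in (9) to $-b_tZ_t\mathbf 1\{\theta^\star\in\mathcal C(s_t,a_t)\}$ with $\eta=1$. On that event, the bets up to any time multiply the weight of $\theta^\star$ by at least $e^{-\iota}$.

**Step 2: price changes favor the true hypothesis.** Let $D$ be the number of price decrements up to time $n$. Both $h$ and $x$ lie on the grid. A decrement therefore raises $\max(h-x)$ by $\xi$ if $\theta^\star$ is in the rewarded cell, and leaves it unchanged otherwise.

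Initially $\max(h-x)\le R$. After $D$ decrements, it is at least $-\min x\ge\xi D/S$. Hence $\theta^\star$ has been rewarded at least $D/S-K$ times. Since $\log(1+1/K)\ge1/(2K)$, its weight $w^\star$ satisfies
$$\log w^\star\ge\frac D{2SK}-\frac12-\iota.\tag{14}$$

**Step 3: the total weight.** A decrement multiplies the total weight $W$ by at most $1+1/(4SK)$. A bet multiplies it by
$$1+\mu_t\frac{b_tZ_t}{1-b_tZ_t}\le\exp\big(\mu_tb_tZ_t+2\mu_tb_t^2Z_t^2\big).$$
Therefore
$$\log W\le S\iota+\frac D{4SK}+\frac\lambda{4SA}\sum(m_tZ_t+8\lambda Z_t^2).$$
Comparing with (14) and using $W\ge w^\star$ yields
$$\frac{AD}{\lambda K}-\sum m_tZ_t\le\frac{12S^2A\iota}\lambda+8\lambda\sum Z_t^2.\tag{15}$$
Each decrement changes $x-\min x$ by at most $\xi$ in each coordinate. Hence $2\Gamma_n\le2RD/K\le AD/(\lambda K)$.

**Step 4: all anchors at once.** Fix $y\in[0,R]^{\mathcal S}$. Projection does not increase distances, so
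$$\|y_{t+1}-y\|_2^2\le\|y_t-y\|_2^2-\frac2\kappa(y_t-y)(s_t)Z_t+\frac{Z_t^2}{\kappa^2}.$$
Summing gives
$$\kappa\lambda\sum(y_t-y)(s_t)Z_t\le\frac{\kappa^2\lambda SR^2}2+\frac\lambda2\sum Z_t^2\le\frac S\lambda+\lambda\sum Z_t^2.$$
Adding this to (15) proves (10) with $B_0=13S^2A\iota/\lambda$.

Since $\xi T\le1$, Lemma 2 gives the deficit bound
$$B=\big\lceil C(S^2A\iota/\lambda+\lambda\mathcal VT)\big\rceil.$$
Substitute $\lambda$ and apply Proposition 1. ∎

### B.4 Proof of Theorem 3

If $\xi=1$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise fix $\rho\le\rho^{\star,\sigma}$.

**Step 1: optimism.** Put $z(s)=q(s,\pi^\star(s))-h^\star(s)$. We show that $z\ge0$ at all times. Initially, and after any capped update, $z(s)\ge H\ge\xi$. One update lowers $z(s)$ by at most $2\alpha R\le\xi/2$.

Call time $t$ *critical* if $a_t=\pi^\star(s_t)$ and, before the update, $z\ge0$ everywhere and $z(s_t)<\xi$. At such a time, $v_t\ge h^\star$ and $v_t(s_t)=q(s_t,a_t)$. By (3),
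$$\mathbb E_tZ_t\ge\xi-z(s_t)\ge0.$$
For each $t_0\le T$, apply (9) with $\eta=\lambda$ to
$$-Z_t\,\mathbf 1\{t\ge t_0,\ s_t=s_{t_0},\ t\text{ is critical}\}.$$
We work on the intersection of these $T$ events.

Suppose that the first negative value of $z$ is created at state $s$ at time $t_1$. Then $t_1$ is critical. Take the maximal block of consecutive critical visits to $(s,\pi^\star(s))$ that ends at $t_1$.

The block starts with $z(s)\ge\xi/2$, and none of its updates is capped. After the block,
$$z(s)\ge\frac\xi2+\alpha\sum_{\rm block}(Z_t+\lambda Z_t^2)\ge\frac\xi2-\frac{\alpha\iota}\lambda=0.$$
This is a contradiction. It follows that $v_t(s_t)=q(s_t,a_t)\ge0$ before every update, and so every entry of $q$ stays in $[-R,R]$.

**Step 2: verifying (10).** Fix $y\in[0,R]^{\mathcal S}$. Define
$$\varphi(u)=u+\frac{\kappa\lambda u^2}2,\qquad\Phi=\sum_{s,a}\varphi\big(q(s,a)+y(s)\big).$$
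The function $\varphi$ is increasing on $[-R,\infty)$ and has slope at most 2 on $[-R,2R]$. Hence capping can only lower $\Phi$, and the net decrease of $\Phi$ never exceeds $4SAR$.

We have $|Z_t+\lambda Z_t^2|\le2|Z_t|$ and $2\kappa\alpha\le1$. So the update at time $t$ changes $\Phi$ by at most
$$\alpha\Big[\big(1+\kappa\lambda(v_t+y)(s_t)\big)Z_t+3\lambda Z_t^2\Big].$$

Also, $v_{t+1}(s_{t+1})$ differs from $v_t(s_{t+1})$ only when $s_{t+1}=s_t$. In that case $|Z_t|\le2$. Thus $\Gamma_n\le4\alpha T\le\xi T$, and (10) holds with $B_0=4SAR/\alpha+2\xi T$.

Lemma 2 now gives the deficit bound
$$B=\big\lceil C(SAH^2\iota/\xi^2+\xi T)\big\rceil.$$
Substitute $\xi$ and apply Proposition 1. ∎
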